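# On the detection boundary for non-normal innovations in autoregression schemes with gross errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary AR($p$) sequence with unknown parameters is observed with additive gross errors. Their distribution is unknown and their intensity is $O(n^{-a})$, $a>0$. The hypothesis is that the innovations are normal. Under the alternative, a fraction $O(n^{-1/2})$ of the innovations receives random shifts.

We construct one test whose size tends to zero for every distribution of the gross errors. Under a tail condition on that distribution, its power tends to one whenever the Neyman–Pearson test, given all parameters and distributions, has nontrivial power with $n^{1-\delta}$ observations.

For sparse normal mixture alternatives we find the exact minimax detection boundary over all distributions of the gross errors, for every $p$ and $a$. The same test attains it, and Cauchy errors are least favourable. The boundary departs from the Ingster–Donoho–Jin curve exactly when $a$ is below a critical value determined by the coefficients. We also show, for $p=1$, that the empirical distribution function of the residuals is not enough to reach it.

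## 1. Statement of the problem and results

Let $\{v_t\}$ be the stationary solution of
$$v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The characteristic roots lie inside the unit circle, and $\beta=(\beta_1,\dots,\beta_p)\ne0$. The innovations and the observations are
$$\varepsilon_t=\sigma(Z_t+\omega_t),\qquad y_t=v_t+\sigma\eta_t,\quad t=1,\dots,n.\tag{1.2}$$
Here $\sigma>0$, and $\{Z_t\},\{\omega_t\},\{\eta_t\}$, $t\in\mathbb Z$, are independent i.i.d. sequences with
$$Z_t\sim N(0,1),\qquad \omega_t\sim(1-\lambda_n)\delta_0+\lambda_n\Lambda_n,\qquad \eta_t\sim(1-\gamma_n)\delta_0+\gamma_n\Pi_n.$$
A nonzero $\eta_t$ is called a *gross error*, and a nonzero $\omega_t$ an *innovation outlier*. All parameters and the distributions $\Pi_n,\Lambda_n$ are unknown. We assume throughout that
$$\gamma_n=O(n^{-a})\ \text{ for some }a>0,\qquad \lambda_n=O(n^{-1/2}),\qquad \mathsf E|\omega_0|\le n^{O(1)}.\tag{1.3}$$

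The hypothesis $H_0$ is normality of the innovations: $\lambda_n=0$. Under the alternative $H_1$, the distribution function of $\varepsilon_t/\sigma$ is the mixture $(1-\lambda_n)\Phi+\lambda_nH$ with $H=\Phi*\Lambda_n$. The case $\beta=0$ has to be excluded, because the two kinds of outliers then coincide.

The contamination scheme goes back to Martin and Yohai [5]. For intensities of order $n^{-1/2}$ and fixed $\Pi$ and $H$, Boldin [1], continuing [2], expanded the residual empirical distribution function (r.e.d.f.) and found the shift that the gross errors cause in it. Such expansions underlie the Pearson type tests of normality in [3], [4]. The limiting level and power of those tests depend on the unknown contamination.

This leaves two questions. Which departures from normality can be detected at all through the gross errors? And how much is lost by not knowing $\Pi$? We answer both for the alternatives (1.2), at the level of exponents of $n$.

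We first describe the test. Fix an integer $M\ge2$ and put
$$L=M^2,\qquad \ell=\lceil\ln^2n\rceil,\qquad k=\lfloor n/(3\ell)\rfloor.$$
Cut the first $3k\ell$ times into *stretches* of length $\ell$. The last $L$ observations of stretch $i$ form the *window* $Y_i\in\mathbb R^L$.

Write $e_j$ for coordinate vectors and $\mathbf 1=(1,\dots,1)$. The covariance matrix of a window is estimated by
$$\hat\Sigma_{jl}=\frac{\hat s^2(e_j+e_l)-\hat s^2(e_j-e_l)}4,\qquad \hat s(u)=\frac{\operatorname{med}_{i\le k}|\langle u,Y_{k+i}-Y_{2k+i}\rangle|}{\sqrt2\,\Phi^{-1}(3/4)}.$$
For $S\subset\{1,\dots,L\}$, let $d_S(z)$ be the Euclidean distance from $z$ to $\operatorname{span}\{\mathbf 1,e_j:j\in S\}$. Define
$$d(z)=\min_{|S|=M}d_S(z),\qquad Q_\rho(z)=\prod_{|S|=M}\bigl(\rho^2+d_S^2(z)\bigr)^M,\qquad Q=Q_0.$$
Thus $Q$ is a nonnegative polynomial. It vanishes exactly on the vectors that are constant outside $M$ coordinates.

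Fix a $C^\infty$ function $\kappa:\mathbb R^L\to[0,1]$ that equals one on $[-\frac12,\frac12]^L$ and zero outside $[-1,1]^L$. For $c\in\mathbb Z^L$ put $K_c=c+[-1,1]^L$ and
$$f_c(y)=\frac{Q(y-\hat\Sigma\nabla)\,\kappa(y-c)}{Q_1(c)},\qquad T_c=\sum_{i\le k}f_c(Y_i),\qquad N_c=\#\{i\le k:Y_i\in K_c\}.\tag{1.4}$$
The operators $y_j-(\hat\Sigma\nabla)_j$ commute, so they can be substituted into $Q$. The test $\Psi_{n,M}$ rejects $H_0$ if
$$\max_c\frac{T_c}{\sqrt{1+N_c}}>\ln^2n\qquad\text{or}\qquad\max_{i\le k}d(Y_i)>\ln n.\tag{1.5}$$

The reason for (1.4) is that, for $Y\sim N(z,\hat\Sigma)$, the mean of $f_c(Y)$ is a positive multiple of $Q(z)$. A few gross errors of any size contribute nothing to this mean. An innovation outlier moves many coordinates and contributes a positive amount.

Let $\mathsf P_0^N,\mathsf P_1^N$ be the laws of $(y_1,\dots,y_N)$ under $H_0$ and $H_1$, with the same $\beta,\nu,\sigma,\gamma_n,\Pi_n$. Their total variation distance $\operatorname{TV}$ is the largest excess of power over level available to someone who knows both laws. Put $R_n=n^{1/\ln\ln n}$.

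**Condition (A).** For each large $n$, either $\Pi_n(|x|>R_n)\le1/n$, or $\Pi_n*\Pi_n\le R_n\Pi_n$ as measures.

The first case includes all fixed laws with lognormal or lighter tails. The second includes all Student laws, in particular the Cauchy law.

**Theorem 1.1.** *There is a sequence $M_n\to\infty$, the same for all the models above, for which $\Psi_n=\Psi_{n,M_n}$ has the following properties.*

*(i) Under $H_0$ the probability of rejection tends to zero for every sequence $\Pi_n$. This remains true for any sequence $\{\eta_t\}$ independent of $\{Z_t\}$ which, for some $a>0$ and $M_1<\infty$, has with probability tending to one*
$$\text{at most }n^{1-a}\text{ nonzero terms in }[1,n],\text{ and at most }M_1\text{ in each stretch.}\tag{1.6}$$

*(ii) Let Condition (A) hold. Suppose that for some $\delta\in(0,1)$ and $N=\lfloor n^{1-\delta}\rfloor$,*
$$\liminf_{n\to\infty}\operatorname{TV}(\mathsf P_0^N,\mathsf P_1^N)>0.$$
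*Then under $H_1$ the probability of rejection tends to one.*

So ignorance of the contamination costs no power of $n$. The presence of the contamination can cost a power of $n$, and the next theorem determines this cost. Consider the alternatives
$$\lambda_n=n^{-b},\quad \tfrac12\le b<1,\qquad H=N\bigl(\sqrt{2r\ln n},\,\tau^2\bigr),\quad r\ge0,\ \tau\ge1.\tag{1.7}$$
Let $(Ax)_t=x_t-\sum_{j=1}^p\beta_jx_{t-j}$. For finite $S\subset\mathbb Z$, let $P_S$ be the orthogonal projection in $\ell^2(\mathbb Z)$ onto $\operatorname{span}\{Ae_t:t\in S\}$. Put
$$I_a(x)=\inf_S\bigl\{a|S|+|x-P_Sx|^2\bigr\},\qquad J(x)=\frac{(x_0-\sqrt r)^2}{\tau^2}+\sum_{t\ne0}x_t^2,$$
$$F(x)=\frac{1+\min(1,I_a(x))}2-J(x),\qquad b^*=\sup_{x\in\ell^2}F(x).\tag{1.8}$$

**Theorem 1.2.** *Let (1.7) hold and let $a>0$.*

*(i) If $b<b^*$, both error probabilities of $\Psi_n$ tend to zero, for every $\gamma_n=O(n^{-a})$ and every sequence $\Pi_n$. Condition (A) is not needed.*

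*(ii) If $b>b^*$, $\gamma_n=\gamma n^{-a}$ with $\gamma>0$, and $\Pi_n$ is the standard Cauchy law, then $\operatorname{TV}(\mathsf P_0^n,\mathsf P_1^n)\to0$. Hence every test is asymptotically powerless, even if all parameters are known.*

To evaluate $b^*$, put
$$h_s(u)=\begin{cases}u,&0\le u\le s/4,\\ s/2-(\sqrt s-\sqrt u)_+^2,&u>s/4,\end{cases}\qquad\quad a_0=\sup_{S\ne\varnothing}\frac{|P_Se_0|^2}{|S|}.$$
Since $\beta\ne0$, we have $0<a_0<1$. The curve $b=\frac12+h_1(r)$ is the boundary of Ingster [8] and Donoho and Jin [9] for uncontaminated independent data.

**Corollary 1.1.** *Let $\tau=1$.*

*(a) For any $p$ and $0<r\le1$, we have $b^*\le\frac12+h_1(r)$, with equality if and only if $a\ge a_0\min(4r,1)$.*

*(b) For $p=1$ we have $a_0=1/(1+\beta^2)$. If $a\ge a_0$, then $b^*=\frac12+h_1(r)$. If $\frac12\le a\le a_0$, then*
$$b^*=\frac12+h_a\Bigl(\frac r{1+\beta^2}\Bigr)+h_{1-a}\Bigl(\frac{\beta^2r}{1+\beta^2}\Bigr).\tag{1.9}$$

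For $p=1$, therefore, gross errors of the intensity $\gamma n^{-1/2}$ used in [1] always move the boundary. Detection for all $b<1$ then requires $r\ge(1+\beta^2)/(2\beta^2)$ instead of $r\ge1$.

The last theorem explains why the test works with whole windows.

**Theorem 1.3.** *Let (1.7) hold with $p=1$, $\tau=1$, $r>0$ and $b>\max(a,\frac12)$. Let $\hat G_n$ be the empirical distribution function of the residuals $y_t-\beta y_{t-1}-\nu$, $2\le t\le n$, computed with the true parameters. One can choose gross errors of intensity at most $n^{-a}$, with one law under $H_0$ and another under $H_1$, so that the total variation distance between the two laws of $\hat G_n$ tends to zero.*

At $a=\frac12$, every test based on $\hat G_n$ is thus powerless in the minimax sense for all $b>\frac12$, however large $r$ is. This covers the Pearson, Kolmogorov and higher criticism statistics.

**Remark 1.1.** Take $a=b=\frac12$ and a fixed $H=N(0,\tau^2)$ with $\tau^2>2$. This is one of the local alternatives of [1], against which a Pearson test has limiting power below one. Taking $x$ in (1.8) to be a small multiple of $e_0$ gives $b^*>\frac12$. So both errors of $\Psi_n$ tend to zero, whatever $\Pi$ is.

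**Remark 1.2.** The two kinds of outliers were distinguished by Fox [6]. Procedures for classifying individual outliers are given, for example, in [7].

Without gross errors, the boundary for (1.7) is due to [8], [9] and Cai, Jeng and Jin [10]. The derivation of such boundaries from Hellinger exponents is taken from Cai and Wu [11]; see also Kotekal [12]. Hall and Jin [13] detect sparse additive signals in correlated noise. In these works on detection boundaries the null hypothesis contains no outliers.

The maximum of standardized sums in (1.5) follows the idea of higher criticism [9]. The operator in (1.4) is the classical one behind Hermite polynomials and Stein's identity [14]. The use of a high order of vanishing to tolerate a slowly converging nuisance estimate is related to higher order orthogonality [15].

**Remark 1.3.** The theorems make no assertion at $b=b^*$ or about contiguous alternatives. The sequence $M_n$ comes from a diagonal argument. For given $a,\delta,p$, any sufficiently large fixed $M$ already suffices in Theorem 1.1 for i.i.d. gross errors. The test is designed for the proof and is not tuned for moderate samples.

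## 2. Proof of Theorem 1.1

In this section we may assume $a\le\frac12$. A *class* of models is specified by $p$, by $a$ and the constants in (1.3), and by a compact set of admissible $(\beta,\sigma)$. Within a class all parameters may vary with $n$. Constants $C$ and terms $o(1)$ are uniform on the class, but may depend on the fixed numbers $m,M,\delta$ below.

Let $\mu=\nu/(1-\sum\beta_j)$, and let $\psi=A^{-1}e_0$ be the impulse response. Then $\psi_j=0$ for $j<0$, and $|\psi_j|\le C\vartheta^j$ with $\vartheta<1$. We write $\varphi$ for the standard normal density in any dimension. The restriction of $x$ to a set $T$ is $x_T$, and $\eta^T$ is $\eta$ with the coordinates outside $T$ set to zero.

For nonnegative integrable functions put
$$D(q,g)=\int\frac{q^2}{g+q}.$$
This quantity increases in $q$ and decreases in $g$. For $K\ge1$ and any probability measure $\chi$,
$$\begin{gathered}D(q,g)\le\int q,\qquad D(q,g/K)\le KD(q,g),\\ D\Bigl(\sum_{j=1}^Nq_j,g\Bigr)\le N\sum_{j=1}^ND(q_j,g),\qquad D(q*\chi,g*\chi)\le D(q,g).\end{gathered}\tag{2.1}$$
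The last two inequalities follow from the Cauchy–Schwarz inequality.

For $m\ge1$ consider the block
$$X=\bigl(Z+A\eta^{[-m,m]}\bigr)_{[-m,m+p]}$$
and let $g$ be its density. Let $q$ be the subprobability density of $X+\omega_0e_0$ on the event $\{|\omega_0|\ge1,\ \max_{|t|\le m}|\eta_t|\le R_n\}$. Put $D_m=D(q,g)$.

The theorem reduces to three assertions, each uniform on a class.

**(I)** Under Condition (A), for every fixed $m$ and all $N\le n$,
$$\operatorname{TV}(\mathsf P_0^N,\mathsf P_1^N)\le o(1)+n^{o(1)}\sqrt{N(D_m+\lambda_n^2)}.$$

**(II)** If $H_0$ holds, $\eta$ is a nonrandom sequence satisfying (1.6), and $M\ge\max(M_1,6/a)$, then $\Psi_{n,M}$ rejects with probability $o(1)$.

**(III)** For each $\delta\in(0,1)$ there are $m_0,M_*$, depending only on $a,\delta,p$, with the following property. If $m\ge m_0$, $M\ge M_*$ and $D_m\ge n^{-1+\delta}$, then $\Psi_{n,M}$ rejects under $H_1$ with probability $1-o(1)$.

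Indeed, countably many instances of (II) and (III) cover all our models, and each instance applies to all large $M$. Enumerate them. Choose increasing $n_M$ so that, for $n\ge n_M$, the error of $\Psi_{n,M}$ is at most $1/M$ in those of the first $M$ instances that apply to $M$. With $M_n=\max\{M:n_M\le n\}$, the conclusions of (II) and (III) hold for $\Psi_n$.

Part (i) follows by conditioning on $\eta$. For i.i.d. errors, Markov's inequality and a union bound give (1.6), with $a/2$ in place of $a$ and $M_1=\lceil1/a\rceil$. In part (ii), assertion (I) gives $D_m\ge n^{-1+\delta/2}$ for each fixed $m$ and all large $n$, so (III) applies.

It remains to prove (I)–(III).

**Lemma 2.1.** *Assertion (I) holds.*

**Proof.** An innovation outlier occurs in $(-\ell,0]$ with probability at most $\ell\lambda_n=o(1)$. The earlier ones have the same effect on $y_1,y_2,\dots$ as a shift of $(Z_1,\dots,Z_p)$ of expected length at most $n^C\vartheta^\ell$. So we may set $\omega_t=0$ for $t\le0$, at a cost $o(1)$ in total variation.

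Pass from $H_0$ to $H_1$ in $2m+p+1$ steps. At each step, switch on the variables $\omega_t$, $1\le t\le N$, in one residue class modulo $2m+p+1$. The intervals $t+[-m,m+p]$ of this class are disjoint. Before the step they carry independent copies of $X$, and after it independent copies of $X+\omega_0e_0$.

The sequence $(y-\mu)/\sigma$ is $A^{-1}$ applied to these blocks, plus an independent sequence whose law does not change at the step. By subadditivity of the squared Hellinger distance,
$$\operatorname{TV}(\mathsf P_0^N,\mathsf P_1^N)\le o(1)+C\sqrt N\,\|\sqrt{g'}-\sqrt g\|_2,$$
where $g'$ is the density of $X+\omega_0e_0$.

Write $g'=(1-\lambda_n)g+q_1+q_2$, where $q_1$ and $q_2$ come from the parts of $\Lambda_n$ on $|x|<1$ and $|x|\ge1$. Since $(\sqrt{u+v}-\sqrt u)^2\le v^2/(u+v)$,
$$\|\sqrt{g'}-\sqrt g\|_2^2\le C\bigl(\lambda_n^2+D(q_1,g)+D(q_2,g)\bigr).$$
The identity $\int\varphi^2(x-u)/\varphi(x)\,dx=e^{u^2}$, together with (2.1) and Jensen's inequality, gives $D(q_1,g)\le e\lambda_n^2$.

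In the first case of Condition (A), $q_2-q$ has mass $O(n^{-3/2})$. Hence $D(q_2,g)\le2D_m+O(n^{-3/2})$.

In the second case, let $\chi$ be the law of $A\eta^{[-m,m]}$. Let $q^\circ$ be the subprobability density of $Z+\omega_0e_0$ on the block, on the event $\{|\omega_0|\ge1\}$. Then
$$g=\varphi*\chi,\qquad q_2=q^\circ*\chi,\qquad \chi*\chi\le(2+R_n)^{2m+1}\chi.$$
Therefore, by (2.1),
$$D(q_2,g)\le n^{o(1)}D(q^\circ*\chi,g*\chi)\le n^{o(1)}D(q^\circ,g).\tag{2.2}$$
The block has no gross errors with probability at least $\frac12$, so $q^\circ\le2q$ and $D(q^\circ,g)\le4D_m$. In both cases (I) follows. ∎

**Lemma 2.2.** *In proving (II) and (III), we may assume that $Y_i=z_i+V_i$, where the $V_i$ are i.i.d. $N(0,\Sigma)$ and independent of $(\omega,\eta)$. The eigenvalues of $\Sigma$ lie in $[1/C,C]$, and the coordinates of $z_i$ and $V_i$ at time $t$ are*
$$\mu+\sigma\eta_t+\sigma\sum_s\psi_{t-s}\omega_s\qquad\text{and}\qquad\sigma\sum_s\psi_{t-s}Z_s,\tag{2.3}$$
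*with $s$ running over stretch $i$. Moreover, with probability $1-o(1)$,*
$$\|\hat\Sigma-\Sigma\|\le n^{-a/2}.\tag{2.4}$$

**Proof.** The last $L$ variables $Z_s$ of a stretch enter $V_i$ through a triangular matrix with diagonal $\sigma$. Together with the decay of $\psi$, this gives the eigenvalue bounds.

Condition on $\omega$, $\eta$ and all $Z_s$ before stretch $i$. The actual window then has law $N(z_i+r_i,\Sigma)$, where $\mathsf E|r_i|\le n^C\vartheta^\ell$. This law is within $C|r_i|$ of $N(z_i,\Sigma)$ in total variation. Summing over $i$ gives a total error $o(1)$.

The fraction of stretches containing an outlier of either kind is $O_P(\ell n^{-a})$. So the median defining $\hat s(u)$ lies between empirical quantiles of orders $\frac12\pm O_P(\ell n^{-a})$ of the i.i.d. half-normal variables $|\langle u,V_{k+i}-V_{2k+i}\rangle|$. Hence $\hat\Sigma-\Sigma=O_P(\ell n^{-a}+k^{-1/2})$. ∎

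From now on we condition on $\hat\Sigma$ and assume (2.4). In both (II) and (III), $\hat\Sigma$ is independent of $Y_1,\dots,Y_k$.

We shall use an elementary bound. For a centred normal density $\phi$ with covariance eigenvalues in $[1/C,C]$, and for $|u-u'|\le C$,
$$\phi(u)\le n^{o(1)}\phi(u')+n^{-3}.\tag{2.5}$$
Indeed, if $|u|=O(\sqrt{\ln n})$, the ratio of the two values is $e^{O(\sqrt{\ln n})}$ and the last term is not needed. If $|u|$ exceeds a large multiple of $\sqrt{\ln n}$, then $\phi(u)\le n^{-3}$.

For nonrandom $z$ and $V\sim N(0,\Sigma)$, put $\bar f_c(z)=\mathsf Ef_c(z+V)$ and $\pi_c(z)=\mathsf P(z+V\in K_c)$.

**Lemma 2.3.** *Let $M\ge6/a$ and fix $d_0>0$. Then $|f_c|\le C$ and $f_c$ vanishes outside $K_c$. Uniformly in $z$ and $c$,*
$$\begin{aligned}|\bar f_c(z)|&\le Cn^{-2}&&\text{if }d(z)=0,\\ \bar f_c(z)&\ge-Cn^{-2}&&\text{for all }z,\\ \bar f_c(z)&\ge n^{-o(1)}\pi_c(z)-Cn^{-2}&&\text{if }d(z)\ge d_0.\end{aligned}\tag{2.6}$$

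**Proof.** For a symmetric matrix $B$ and a smooth function $u$,
$$Q(z+B\nabla)u=\sum_{j,\alpha}\frac{(\nabla^TB\nabla)^j\partial^\alpha Q(z)}{2^j\,j!\,\alpha!}\,(B\nabla)^\alpha u.\tag{2.7}$$
The sum is finite. The formula follows by comparing coefficients in the identity of formal power series
$$e^{\langle s,z+B\nabla\rangle}=e^{\langle s,z\rangle}e^{s^TBs/2}e^{\langle s,B\nabla\rangle}.$$
Differentiating the quadratic factors of $Q$, and using the fact that each $d_S$ is 1-Lipschitz, we get
$$|\partial^\alpha Q|\le C\rho^{-|\alpha|}Q_\rho\quad(0<\rho\le1),\qquad \bigl(Q_1(z)/Q_1(c)\bigr)^{\pm1}\le C(1+|z-c|)^C.\tag{2.8}$$
Taking $B=-\hat\Sigma$ and $\rho=1$ gives the claims about $f_c$.

Let $\bar\kappa_c(z)=\mathsf E\kappa(z+V-c)$. Gaussian integration by parts gives $\mathsf E\,Vu(z+V)=\Sigma\,\mathsf E\nabla u(z+V)$. Applying it repeatedly, we obtain
$$Q_1(c)\bar f_c(z)=Q(z+B\nabla)\bar\kappa_c(z),\qquad B=\Sigma-\hat\Sigma.$$
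Take $\rho=n^{-a/6}$, so that $\|B\|\le\rho^3$. Since $|\partial^\alpha\bar\kappa_c|\le C\pi_c$, the term $(j,\alpha)$ of (2.7) is at most $C\rho^{j+2|\alpha|}Q_\rho\pi_c$ in modulus. Consequently
$$|Q_1(c)\bar f_c(z)-Q(z)\bar\kappa_c(z)|\le C\rho\,Q_\rho(z)\pi_c(z).\tag{2.9}$$
Also $\bar\kappa_c(z)\le\pi_c(z)\le Ce^{-|z-c|^2/C}$. There are three cases.

If $|z-c|>\ln n$, then $\bar f_c(z)$ and $\pi_c(z)$ are both $O(n^{-2})$, and (2.6) holds.

If $d(z)\le\rho$, then $Q(z)\le Q_\rho(z)\le(2\rho^2)^MQ_1(z)$. By (2.8) and (2.9), $|\bar f_c(z)|\le C\rho^{2M}\le Cn^{-2}$.

If $d(z)>\rho$ and $|z-c|\le\ln n$, then $Q_\rho(z)\le CQ(z)$. By (2.5), $\bar\kappa_c\ge n^{-o(1)}\pi_c-Cn^{-3}$. Since $\rho$ is a fixed negative power of $n$, (2.9) yields
$$\bar f_c(z)\ge\frac{Q(z)}{Q_1(c)}\bigl(n^{-o(1)}\pi_c(z)-Cn^{-3}\bigr).$$
The first factor is at most $(\ln n)^C$. When $d(z)\ge d_0$, it is also at least $(\ln n)^{-C}$. ∎

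**Lemma 2.4.** *Assertion (II) holds.*

**Proof.** Here the $z_i$ are nonrandom and $d(z_i)=0$. With probability $1-o(1)$, $\max_i|V_i|\le\ln n$. On this event the second rule in (1.5) does not reject, and only cubes within distance $\ln n$ of some $z_i$ contain windows. These cubes form a nonrandom family of size $n^{1+o(1)}$.

For a cube of this family put $W_c=\sum_{i\le k}\pi_c(z_i)=\mathsf EN_c$. By Lemma 2.3, $|\mathsf ET_c|\le C/n$ and $\operatorname{Var}T_c\le CW_c$. Bernstein's inequality gives, with probability at least $1-n^{-3}$,
$$T_c\le C\bigl(\sqrt{W_c\ln n}+\ln n\bigr),\qquad W_c\le2N_c+C\ln n.$$
These imply $T_c\le C\sqrt{1+N_c}\,\ln n$. A union bound finishes the proof. ∎

The block defining $D_m$ is shielded from gross errors outside it, whereas an actual window is not. The next lemma overcomes this difference.

Put $M_0=\lceil1/a\rceil$. A set of times of bounded size contains more than $M_0$ gross errors with probability $o(1/n)$. Let $w=M_0p$, choose an integer $j_0>2M_0+8/\delta$, and set $m_0=j_0w$.

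**Lemma 2.5.** *Let $m\ge m_0$, $D_m\ge n^{-1+\delta}$ and $\mathsf P(|\omega_0|>R_n)\le n^{-1+\delta/2}$. Then there exist intervals $T=[-h,h]$ and $T^\circ=[-h,h-p]$ with $h\le m_0$, a point $x_T\in\mathbb R^T$, and an event $E'$ determined by $\omega_0,Z_T,\eta_{T^\circ}$, with the following properties.*

*(a) On $E'$, each of these variables lies in a fixed interval of length one, $|\omega_0|\ge1$, the set $T^\circ$ contains at most $M_0$ gross errors, and*
$$|(Z+A\eta^{T^\circ}+\omega_0e_0)_T-x_T|\le C.$$

*(b) $s':=\mathsf P(E')\ge n^{-1+\delta-o(1)}$.*

*(c) For each fixed $C'$,*
$$\mathsf P\bigl(|(Z+A\eta)_T-x_T|\le C'\bigr)\le s'^2n^{1-3\delta/4+o(1)}+o(1/n).$$

**Proof.** *Step 1: choice of a point.* Remove from $q$ the outcomes with $|\omega_0|>R_n$, with more than $M_0$ gross errors, or with $|Z|^2>3\ln n$ on the block. Their total mass is at most $n^{-1+\delta/2}+o(1/n)$.

Cover the remaining outcomes by $n^{o(1)}$ product events $E$ of the following kind:

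- the vector $Z$ lies in a unit cube on which $|Z|^2\le4\ln n$;
- the variable $\omega_0$ lies in a unit interval disjoint from $(-1,1)$;
- the set of gross errors is prescribed and has at most $M_0$ elements, and each error lies in a unit interval.

Let $q_E$ be the subprobability density of $X+\omega_0e_0$ on $E$. By (2.1), one of these events satisfies $D(q_E,g)\ge n^{-1+\delta-o(1)}$. In particular $s:=\mathsf P(E)\ge n^{-1+\delta-o(1)}$.

The density $\varphi$ varies by a factor $n^{o(1)}$ on the cube, so $q_E\le n^{o(1)}s$. Hence
$$n^{-1+\delta-o(1)}\le s\,\mathsf E\bigl[1/g(X+\omega_0e_0);E\bigr].$$
Thus there is an outcome $(Z^*,\eta^*,\omega^*)$ in $E$ for which $x=Z^*+A\eta^*+\omega^*e_0$ satisfies
$$g(x)\le s^2n^{1-\delta+o(1)}.\tag{2.10}$$

*Step 2: choice of the interval.* Consider the rings $\{t:(j-1)w<|t|\le jw\}$, $1\le j\le j_0$. At most $2M_0$ of them meet an interval $[t,t+p]$ with $\eta_t^*\ne0$. On at most $8/\delta$ of them, the squared norm of $Z^*$ exceeds $(\delta/2)\ln n$.

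Choose a ring $\mathcal R$ of neither kind, and let $h$ be its outer radius. Since $0\notin\mathcal R$,
$$|x_{\mathcal R}|^2=|Z^*_{\mathcal R}|^2\le(\delta/2)\ln n.\tag{2.11}$$
Each interval $[t,t+p]$ with $\eta^*_t\ne0$ lies entirely inside or entirely outside $T$.

Write $E=E'\cap E''$, where $E'$ collects the conditions on $\omega_0,Z_T,\eta_{T^\circ}$ and $E''$ the others. Then $s=s's''$ with $s''=\mathsf P(E'')$. Properties (a) and (b) follow.

Let $g_T$ be the density of $(Z+A\eta^{T^\circ})_T$. In the formula $g(x)=\mathsf E\varphi(x-A\eta^{[-m,m]})$, restrict the errors outside $T^\circ$ to the values allowed by $E''$. The normal density then splits into independent factors for $T$ and its complement. The argument of the second factor is within $C$ of the corresponding part of $Z^*$. Therefore $g(x)\ge n^{-o(1)}s''g_T(x_T)$, and (2.10) gives
$$g_T(x_T)\le s'^2n^{1-\delta+o(1)}.\tag{2.12}$$

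*Step 3: restoring the errors at the ends.* Suppose that the set of gross errors in $[-h-p,h]$ is $S$, with $|S|\le M_0$. Join two elements of $S$ if their distance is at most $p$. Let $S_1$ be the union of the connected components not contained in $T^\circ$, and let $S_0=S\setminus S_1$.

The vectors $A\eta^{S_0}$ and $A\eta^{S_1}$ have disjoint supports. Since $w=M_0p$, the support of $A\eta^{S_1}$ meets $T$ only inside $\mathcal R$. Hence
$$|(x-A\eta)_T|^2\ge|(x-A\eta^{S_0})_T|^2-|x_{\mathcal R}|^2.$$
By (2.11), the contribution of $S$ to $\mathsf E\varphi((x-A\eta)_T)$ is at most
$$n^{\delta/4}\,\mathsf E\bigl[\varphi((x-A\eta^{S_0})_T);\ \eta_t\ne0\text{ for all }t\in S_0\bigr]\le2n^{\delta/4}g_T(x_T).$$
The last inequality holds because, independently, $T^\circ\setminus S_0$ is free of errors with probability at least $\frac12$.

The number of sets $S$ is bounded, and the case $|S|>M_0$ has probability $o(1/n)$. Integrating (2.5) over the ball of radius $C'$ and using (2.12) gives (c). ∎

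**Lemma 2.6.** *Assertion (III) holds.*

**Proof.** Choose $M_*\ge6/a$ so that $M^2/2-m_0-2\ge(2M+1)p$ for all $M\ge M_*$. Consider one window $Y=z+V$, and number the times so that $0$ is its middle.

Suppose that its stretch contains exactly one innovation outlier, at a time $t$ with $|t|\le m_0$, and that the window contains at most $M$ gross errors. We claim that then
$$d(z)\ge d_0|\omega_t|\tag{2.13}$$
for a constant $d_0>0$.

The sequence $\psi_0,\psi_1,\dots$ cannot contain $p$ consecutive zeros. Otherwise the recursion would make all later terms zero, so that $1/(1-\sum\beta_ju^j)$ would be a polynomial and $\beta=0$. Within the window, the vector $(\psi_{s-t})_s$ therefore has more than $2M$ nonzero coordinates. It also has more than $2M$ zero coordinates, at the times $s<t$.

So this vector is at positive distance from all vectors that are constant outside $2M$ coordinates. By compactness the distance is bounded below on the class, and (2.13) follows from (2.3).

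Suppose first that $\mathsf P(|\omega_0|>R_n)>n^{-1+\delta/2}$. With probability $1-o(1)$, one of the $k$ windows satisfies (2.13) with $|\omega_0|>R_n$. For that window $d(Y)\ge d_0R_n-\ln n>\ln n$, and the test rejects.

Otherwise Lemma 2.5 applies. Put
$$s_c=\mathsf P(Y\in K_c,\ d(z)\ge d_0),\qquad t_c=\mathsf P(Y\in K_c,\ d(z)<d_0).$$
The residual vector
$$\operatorname{res}(Y)=\sigma^{-1}\bigl(A(Y-\mu\mathbf 1)\bigr)_T=(Z+\omega+A\eta)_T$$
is a Lipschitz function of $Y$.

Intersect $E'$ with three further conditions: the stretch has no other innovation outlier, the window has no gross errors outside $T^\circ$, and $|V|\le\ln n$. The resulting event has probability at least $s'/3$. On it, $d(z)\ge d_0$, $|\operatorname{res}(Y)-x_T|\le C$, and $Y$ lies in a fixed ball of radius $\ln n+C$.

This ball meets $n^{o(1)}$ cubes. Hence there is a nonrandom $c$ with
$$s_c\ge n^{-o(1)}s',\qquad |\operatorname{res}(y)-x_T|\le C\ \text{ for all }y\in K_c.$$

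Now consider a window counted in $t_c$. By (2.13), one of the following occurs:

- Its stretch has at least two innovation outliers. This has probability at most $(\ell\lambda_n)^2\le n^{-1+o(1)}$.
- The window has more than $M$ gross errors. This has probability $o(1/n)$.
- We have $|\omega_t|<1$ for all $t\in T$. Then $|(Z+A\eta)_T-x_T|\le C'$.

Lemma 2.5 therefore gives
$$t_c\le s'^2n^{1-3\delta/4+o(1)}+n^{-1+o(1)},\qquad \frac{s_c^2}{s_c+t_c}\ge n^{-1+3\delta/4-o(1)}.$$

By Lemma 2.3, $\mathsf ET_c\ge n^{1-o(1)}s_c$. Both $\operatorname{Var}T_c$ and $\mathsf E(1+N_c)$ are at most $Cn(s_c+t_c)$. The Chebyshev and Markov inequalities now show that $T_c/\sqrt{1+N_c}\ge n^{\delta/4}$ with probability $1-o(1)$. ∎

This establishes (I)–(III), and with them Theorem 1.1.

## 3. Proof of Theorem 1.2 and Corollary 1.1

Let $I_a^m$ be defined as $I_a$, but with $S\subset[-m,m]$. Let $F_m$ be the corresponding version of $F$.

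**Lemma 3.1.** *The supremum $b^*$ is attained, and $\sup F_m\downarrow b^*$.*

**Proof.** The function $F_m$ is the minimum of $1-J$ and the finitely many functions
$$\tfrac12\bigl(1+a|S|+|x|^2-|P_Sx|^2\bigr)-J(x).$$
Each of these is a continuous function of finitely many coordinates minus a positive multiple of $\sum_{t\ne0}x_t^2$. So $F_m$ is weakly upper semicontinuous on $\ell^2$.

Let $b'=\lim\sup_xF_m(x)$, the limit being taken as $m\to\infty$. Then $b'\ge b^*\ge F(\sqrt r\,e_0)\ge\frac12$. Since $F_m\le1-J$, each $F_m$ attains its maximum, and the sets $\{F_m\ge b'\}$ are nonempty, nested and weakly compact. At a common point of these sets, $F=\inf_mF_m\ge b'$. ∎

**Proof of part (i).** The size is controlled by Theorem 1.1(i). If $r=0$ and $\tau=1$, then $b^*=\frac12$ and there is nothing to prove, so we exclude this case.

The function $F$ is norm continuous. Choose a finitely supported $x$ with $F(x)>b$. Then, for some $\delta\in(0,\frac12)$,
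$$\max\{b+J(x),\ 2b+2J(x)-I_a(x)\}\le1-2\delta.$$
Take $m\ge m_0$ so that $[-m,m]$ contains the support of $x$. On the unit cube centred at $\sqrt{2\ln n}\,x$,
$$g\le n^{-I_a(x)+o(1)},\qquad q\ge n^{-b-J(x)-o(1)}.\tag{3.1}$$

For the first bound, condition on the set $S$ of gross errors. It has probability at most $Cn^{-a|S|}$, and the shift $A\eta^S$ lies in the range of $P_S$, whatever $\Pi_n$ is.

For the second bound, keep only the outcomes with no gross errors in which $\omega_0$ is drawn from $\Lambda_n$. If $\tau=1$, the restriction $|\omega_0|\ge1$ holds automatically for large $n$. If $\tau>1$, it costs a constant factor, because $\omega_0$ given $Z_0+\omega_0$ is then normal with a fixed positive variance.

Since $q^2/(g+q)\ge\frac12\min(q,q^2/g)$, the bounds (3.1) give $D_m\ge n^{-1+\delta}$ for large $n$. Assertion (III) completes the proof.

**Proof of part (ii).** By Lemma 3.1, choose $m$ and $\delta\in(0,\frac12)$ with $F_m\le b-\delta$. Then for all $x$,
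$$\max\{b+J(x),\ 2b+2J(x)-I_a^m(x)\}\ge1+\delta.\tag{3.2}$$
The Cauchy law satisfies $\Pi*\Pi\le2\Pi$. So (I) is available, and (2.2) gives $D_m\le n^{o(1)}D(q^\circ,g)$.

Write a point of the block as $u=\sqrt{2\ln n}\,x$. We have $q^\circ(u)\le Cn^{-b-J(x)}$, and the region $J(x)>1$ has $q^\circ$-mass at most $n^{-1-b+o(1)}$.

In the region $J(x)\le1$, let $S$ attain $I_a^m(x)$. Then $P_Su=A\xi$, where $\xi$ is supported on $S$ and $|\xi|\le C\sqrt{\ln n}$. With Cauchy errors, $\eta^{[-m,m]}$ is within distance one of $\xi$ with probability at least $n^{-a|S|}(\ln n)^{-C}$. Hence, uniformly in this region,
$$g(u)\ge n^{-I_a^m(x)-o(1)}.$$

The region has volume $n^{o(1)}$. Integrating $\min(q^\circ,(q^\circ)^2/g)$ and using (3.2), we get $D_m\le n^{-1-\delta+o(1)}$. Also $n\lambda_n^2=n^{1-2b}$ with $b>\frac12$. Assertion (I) with $N=n$ proves (ii). ∎

**Proof of Corollary 1.1.** Note first that
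$$h_s(v^2)=\max_u\bigl\{\tfrac12\min(s,u^2)-(u-v)^2\bigr\},\qquad v\ge0,$$
and that the maximum is attained at $U_s(v)=\max\{v,\min(2v,\sqrt s)\}$.

(a) Since $I_a(x)\le|x|^2$,
$$F(x)\le\tfrac12+\tfrac12\min(1,|x|^2)-|x-\sqrt r\,e_0|^2.$$
The right side has maximum $\frac12+h_1(r)$. For $r\le1$ it is attained only at $x^*=\min(2\sqrt r,1)e_0$. By Lemma 3.1, equality in (a) holds if and only if $I_a(x^*)=|x^*|^2$. This means that $a|S|\ge|P_Sx^*|^2$ for all $S$, which is the stated condition.

(b) Changing the signs of alternate coordinates, we may assume $\beta>0$. The case $r=0$ is trivial, so let $r>0$. Sets with $|S|\ge2$ contribute at most $\frac12$ to the supremum defining $a_0$, and the best singleton is $\{0\}$. Hence $a_0=1/(1+\beta^2)$.

Let $\frac12\le a\le a_0$, and introduce the unit vectors
$$u_j=\sqrt{a_0}\,(e_j-\beta e_{j+1}),\qquad u^\perp=\sqrt{a_0}\,(\beta e_0+e_1).$$
Then $\sqrt r\,e_0=s_1u_0+s_2u^\perp$, where $s_1^2=a_0r$ and $s_2^2=(1-a_0)r$. Put $X_1=U_a(s_1)$ and $X_2=U_{1-a}(s_2)$, so that $X_2\le X_1$.

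For the lower bound take $x=X_1u_0+X_2u^\perp$. We have
$$\langle x,u_{-1}\rangle=-a_0\beta(X_1+\beta X_2),\qquad\langle x,u_1\rangle=a_0(X_2-\beta X_1).$$
Thus $\max_j|\langle x,u_j\rangle|=X_1$. Since $2a\ge1$, only sets with $|S|\le1$ matter, and
$$\min(1,I_a(x))=\min\bigl(1,\ X_2^2+\min(a,X_1^2)\bigr)\ge\min(a,X_1^2)+\min(1-a,X_2^2).$$
So $F(x)$ is at least the right side of (1.9).

For the upper bound, take any $x$ and put $\xi_1=\langle x,u_0\rangle$, $\xi_2=|x-\xi_1u_0|$. For $\theta\in[0,1]$, the inequality $\min(1,y)\le1-\theta+\theta y$ gives
$$F(x)\le\tfrac12+\tfrac12\bigl[1-\theta+\theta\bigl(\min(a,\xi_1^2)+\xi_2^2\bigr)\bigr]-(\xi_1-s_1)^2-(\xi_2-s_2)^2.\tag{3.3}$$
Choose $\theta$ so that $t:=2/(2-\theta)=X_2/s_2$. The right side of (3.3) is then largest at
$$\xi_2=ts_2=X_2,\qquad \xi_1=\max\{s_1,\min(ts_1,\sqrt a)\}.$$

If $t=2$, then $\theta=1$, $\xi_1=X_1$ and $X_2^2\le1-a$.

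If $t<2$, then $t\ge\sqrt{1-a}/s_2\ge\sqrt a/s_1$, so $\xi_1=X_1\ge\sqrt a$. Moreover $X_2^2\ge1-a$, with equality unless $\theta=0$.

In both cases the square bracket in (3.3) equals $\min(a,X_1^2)+\min(1-a,X_2^2)$. This proves (1.9).

At $a=a_0$, the identity $h_s(su)=sh_1(u)$ turns (1.9) into $\frac12+h_1(r)$. The case $a>a_0$ follows, because $b^*$ is nondecreasing in $a$ and never exceeds this value. ∎

## 4. Proof of Theorem 1.3

We may take $\sigma=1$. Choose $a'$ with $\max(a,\frac12)<a'<b$, and put
$$w=n^{-a'},\qquad \xi_j=(-\beta)^j\sqrt{2r\ln n},\quad 0\le j\le\ell.$$
For $0\le j<\ell$, let $\eta_t=\xi_j$ with probability $w+(-1)^j\lambda_n$ under $H_0$, and with probability $w$ under $H_1$. For large $n$, both intensities are at most $2\ell w\le n^{-a}$.

Let $N_j$ be the number of gross errors equal to $\xi_j$ in $[1,n]$, and let $K$ be the number of innovation outliers there. Under $H_0$, $K=0$.

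Since $n(\ell w)^2\to0$, with probability $1-o(1)$ no two outliers occur at equal or adjacent times, and none occurs at time $1$ or $n$. The residuals are $Z_t+\omega_t+\eta_t-\beta\eta_{t-1}$. On the event just described, their conditional means take

- the value $\xi_0$ exactly $N_0+K$ times,
- the value $\xi_j$ exactly $N_j+N_{j-1}$ times, for $1\le j<\ell$,
- the value $\xi_\ell$ or $0$ at all other times.

Replacing $\xi_\ell$ by zero costs at most $n|\xi_\ell|=o(1)$ in total variation.

Put $N_j'=N_j+(-1)^jK$. The multiplicities above are then $N_0'$ and $N_j'+N_{j-1}'$. The function $\hat G_n$ does not depend on the order of the residuals. So, up to $o(1)$ in total variation, it is obtained from $(N_j')_{j<\ell}$ by the same Markov kernel under both hypotheses. It is enough to compare the two laws of this vector.

By Poisson approximation of each trial, the counts $N_j$ and $K$ may be replaced by independent Poisson variables with the same means. The cost is $O(n(\ell w)^2)$. A Poisson law with mean $u$ is within $Cu^{-1/2}$ in total variation of $N(u,u)$ rounded to the nearest integer; see [16, Chapter 7].

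Thus $N_j'$ is approximated by the rounded law
$$N\bigl(nw+(-1)^jn\lambda_n,\ nw+(-1)^jn\lambda_n\bigr)\quad\text{under }H_0,$$
and, given $K$, by the rounded law
$$N\bigl(nw+(-1)^jK,\ nw\bigr)\quad\text{under }H_1.$$
The total variation distance between these two normal laws is at most $C\bigl(|K-n\lambda_n|/\sqrt{nw}+\lambda_n/w\bigr)$.

Summing over $j$ and averaging over $K$ bounds the remaining distance by
$$C\ell\bigl((\lambda_n/w)^{1/2}+(nw)^{-1/2}\bigr).$$
This tends to zero, since $a'<b<1$. ∎
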